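# The price of matching the classic pivot in double and multiple pivot simplex methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Each iteration of the double pivot simplex method of Vitor and Easton improves the objective at least as much as Dantzig's pivot. This paper proves that such a guarantee, by itself, forces a nearly exponential worst case. For every $k$ and every fraction $\lambda>0$, it constructs nondegenerate linear programs with $n$ variables and $O(n^3)$ constraints that require $2^{\Omega(n/(k\log n))}$ iterations from every method that moves between feasible bases, exchanges at most $k$ variables at a time, and always obtains the fraction $\lambda$ of Dantzig's improvement. The method may jump across faces, may use unlimited computation, and need never perform Dantzig's pivot. Without the guarantee, double pivots can do better. Every nondegenerate linear program with $n$ variables, $r$ constraints and an optimal solution can be solved from any feasible basis by at most $(n+r)^{9\sqrt n}$ double pivots on improving variables. This upper bound shows that a short sequence exists and does not give an efficient rule for finding it.

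**Keywords** Linear programming · Simplex method · Double pivots · Multiple pivots · Worst-case analysis

**Mathematics Subject Classification** 90C05 · 90C49 · 90C60

## 1 Introduction

In 1972, Klee and Minty showed that the simplex method (SM) can take exponentially many iterations under Dantzig's rule. One natural response is to make each iteration stronger. This paper shows that stronger iterations cannot repair the worst case if they exchange a moderate number of variables and never fall far behind Dantzig's pivot.

Vitor and Easton (2018) introduced the double pivot simplex method (DPSM), which optimizes over two improving variables at once. One of the two is Dantzig's variable, so every iteration is at least as good as a classic pivot. They proposed pivots on three or more variables as future research. Yang (2020) kept Dantzig's variable and chose the second variable by step length. His method solves several Klee–Minty cubes in one iteration, and both he and Yang and Vitor (2021) raised the hope that such combinations lead to a strongly polynomial algorithm.

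Most known lower bounds treat one rule, such as greatest improvement (Jeroslow 1973), steepest edge (Goldfarb and Sit 1979) or a randomized rule (Friedmann et al. 2011). The closest earlier results treat classes of rules. Disser and Mosis (2023) cover all combinations of Dantzig's, Bland's and the greatest improvement rule. Black (2024) covers all shadow rules and steepest edge in every norm. Disser et al. (2025) cover deterministic rules with little or no memory that see only certain rankings of the improving variables. These results concern single pivots and restrict how each pivot is selected. Schurr and Szabó (2005) analyze two methods that jump across faces, but on abstract cubes.

Theorem 1 of this paper restricts only the outcome of an iteration. If at most $k$ variables are exchanged and a fraction $\lambda$ of Dantzig's improvement is obtained, then $2^{\Omega(n/(k\log n))}$ iterations can be necessary. The bound is superpolynomial for all $k=o(n/\log^2 n)$, whereas one iteration suffices when $k=n$. It holds even for $\lambda=2^{-n}$, on instances of polynomial encoding length. Thus, no choice of the second, third or later variables makes these methods polynomial in that range of $k$.

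Theorem 2 shows that the guarantee is responsible. When both improving variables are chosen freely, subexponentially many double pivots suffice on nondegenerate problems. This does not follow from the bounds of Kalai (1992) and Kalai and Kleitman (1992), because a double pivot can be forced out of the face in which their recursion works.

Section 2 fixes the terminology. Section 3 builds the hard instances, and Sect. 4 proves the lower bound. Section 5 proves the upper bound, and Sect. 6 lists open questions.

## 2 Linear programming basics and background information

A linear program (LP) with $n$ variables and $r$ constraints maximizes $z=c^Tx$ subject to $Ax\le b$ and $x\ge0$. After slacks are added, it has $m=n+r$ variables. Let $z(BV)$ denote the objective value of a feasible basis $BV$. A nonbasic variable is *improving* if its reduced cost is negative.

For a nonoptimal $BV$, let $\Delta(BV)$ be the improvement made by a classic pivot on a variable with the most negative reduced cost. If several variables tie, take the smallest such improvement. For $0<\lambda\le1$, a *$(k,\lambda)$-pivot* moves from $BV$ to any feasible basis $BV'$ satisfying

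$$|BV'\setminus BV|\le k\qquad\text{and}\qquad z(BV')-z(BV)\ge\lambda\,\Delta(BV).$$

Optimizing over any $k$ nonbasic variables that include Dantzig's variable is a $(k,1)$-pivot. So is moving to the best feasible basis within $k$ exchanges.

The instances are described by a polytope $K\subset\mathbb R^D$ and a list of functions, each the maximum of finitely many affine *pieces*. Each function receives a new variable that must be at least each of its pieces. At a vertex of the resulting polyhedron, these variables equal their functions. A vertex is therefore identified with a point of $K$.

A piece is *active* where it attains the maximum. The *excess* of a point is

$$\#\{\text{tight inequalities of }K\}+\sum_{\text{functions}}\big(\#\{\text{active pieces}\}-1\big).$$

Every vertex has excess at least $D$, and it is nondegenerate exactly when its excess equals $D$.

Each inequality also receives a positive *weight*, and its slack variable is the difference of its two sides divided by that weight. Using the slacks that vanish at a nondegenerate starting vertex as the variables $x$ gives an LP with $b\ge0$. Its $n$ equals $D$ plus the number of functions.

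At a nondegenerate vertex, *releasing* one tight inequality while keeping the others tight defines an edge. The *price* of this edge is the negative of its reduced cost. It equals the weight times the objective gain per unit of unweighted slack. *Dantzig's edge* is any edge of largest price.

## 3 A linear program with guarded facets

The construction starts from a Klee–Minty cube and obstructs its shortcuts with many vertices of negligible gain, an idea that goes back to Jeroslow (1973). A method with spare exchanges eventually crosses any fixed obstacle of this kind. Consequently, the obstacles here are continually rebuilt by two clock variables, which the guarantee forces the method to advance.

Fix $k\ge1$, $L\ge2$ and a rational $\lambda\in(0,1]$. Define

$$q=4k+4,\qquad \tau=\lceil 10/\lambda\rceil,\qquad n_w=8k+6+2(L+1)q,\qquad Z=k(n_w+k+4)+1,$$

$$n_t=2+3Z+4(L+1)q(N+2),\qquad T=7n_t,\qquad p=2^{N-1},$$

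where $N$ is the least positive integer for which $p\ge16T$. A small $\varepsilon>0$ is chosen last. Until Theorem 1, asymptotic notation refers to $\varepsilon\to0$ with all other parameters fixed. Set

$$W=\varepsilon^{-3},\qquad \Omega=\varepsilon^{-4},\qquad \Gamma=4(W+1)/\lambda .$$

### 3.1 The cube and the clocks

The polytope $K$ has dimension $L+3$. Its coordinates are two *clocks* $t\in[0,1]$ and $w\in[0,W]$, and *bits* $y_0,\dots,y_L$. With $y_{-1}=0$, the bits satisfy

$$u_{j,0}=y_j-\tfrac14y_{j-1}\ge0,\qquad u_{j,1}=1-y_j-\tfrac14y_{j-1}\ge0 .$$

Observe that $u_{j,0}+u_{j,1}\ge\frac12$. The *height* above facet $(j,a)$ is $h=\varepsilon^{-5}u_{j,a}$.

The clocks can be read from either *end* $a\in\{0,1\}$. Write $t^0=t$, $t^1=1-t$, $w^0=w$ and $w^1=W-w$. The objective is

$$z=\Omega\,4^Ly_L+\min_{a\in\{0,1\}}\big(t^a+w^a+\Gamma u_{0,a}\big).$$

The negative of this minimum is a function with two pieces, called the *roof*. It is the only function that appears in the objective. Its pieces tie only when $|y_0-\frac12|\le\lambda/8$.

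For a *state* $s\in\{0,1\}^{L+1}$, let $V(s)$ be the value of $4^Ly_L$ at the cube vertex on the facets $(j,s_j)$. Substitution gives

$$z\le \Omega V(s)+\Omega\sum_{j=0}^L(-1)^{s_j+\dots+s_L}\,4^ju_{j,s_j}+t^{s_0}+w^{s_0}+\Gamma u_{0,s_0},\tag{1}$$

with equality when $u_{0,s_0}\le\frac38$. Bit $j$ is *ripe* in $s$ if $s_j+\dots+s_L$ is even. Flipping a ripe bit raises $V$ by at least 1. Starting from zero and always flipping the lowest ripe bit produces the reflected Gray code, which visits all $2^{L+1}$ states.

From the state $(1,0,\dots,0)$ onward, this code splits into $2^L-1$ *rounds* of two flips. A round begins in a state $s$ with an odd number of ones. It first flips bit $j^*$, the bit that follows the first one of $s$, and reaches a state $s'$. It then flips bit 0 and reaches $s''$. Within a round, write

$$e=s_0,\qquad \bar t=t^e,\qquad \bar w=w^e .$$

Define $M_0=M_1=0$ and $M_j=u_{j-1,1}+\sum_{i=1}^{j-2}u_{i,0}$ for $j\ge2$. Bit $j$ is *matched* if $M_j$ vanishes at $s$. If $e=1$, then $j^*=1$. If $e=0$, then $j^*$ is the unique matched bit with index at least 2.

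### 3.2 Fences and rulers

A *fence* on $t$ with *posts* $\pi_1<\pi_2<\cdots$ consists of the $k+1$ functions

$$\sum_{i\equiv\rho\ (\mathrm{mod}\ k+1)}\max\{0,t-\pi_i\},\qquad \rho=0,\dots,k,$$

each written as the maximum of its linear pieces. There is one fence on $t$ and one on $w$.

A *family* on a facet has a *scale* $S\ge1$, which is constant or affine in $w$, and consists of $q$ functions called *rulers*. Ruler $\rho\in\{1,\dots,q\}$ has $\ell$ *marks*

$$\mu_i=S\big(2\rho-1+2q(\ell-i)\big),\qquad i=1,\dots,\ell .$$

Thus, the odd multiples of $S$ below $2q\ell S$ are dealt cyclically to the rulers. The pieces of a ruler are

$$g_i=\sum_{i'=1}^{i}3^{i'}(\mu_{i'}-h),\qquad i=0,\dots,\ell,$$

together with the *erasers* in Table 1. Put $G(h)=\max_ig_i=\sum_i3^i\max\{0,\mu_i-h\}$. A ruler is *up* if all its erasers are negative, *down* if some eraser exceeds $G(0)$, and *moving* otherwise. A family is up or down if all its rulers are.

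**Table 1** Families on a facet of bit $j$, read from end $a$

| Family | $S$ | $\ell$ | Erasers |
|---|---|---|---|
| Scaffold of order $\nu$ | $2^\nu$ | $2^{N-\nu}$ | $\Lambda(\alpha-t^a)$, $\ \Lambda(t^a-\alpha')$ |
| Pump | $2-w^a/W$ | $p$ | $\Lambda(t^a-\alpha)$ |
| Gated pump | $2-w^a/W$ | $p$ | $\Lambda(t^a-\alpha)$, $\ \Lambda(\alpha'-\alpha-2M_j)$ |
| Latch | $1+\varepsilon(W-w^a)$ | $p$ | $\Lambda(t^a-\alpha)$, $\ \varepsilon^{-3}(t^a-\alpha'+2M_j)$, $\ \varepsilon^{-2}\Lambda(\beta-w^a)$ |

Informally, a pump halves the height of a waiting bit in each round. A latch captures a bit that has just flipped. The scaffolds ensure that raising or lowering a ruler takes few pivots. The families are placed as follows.

- Every facet has scaffolds of orders $2,\dots,N$. They are read from end $a$ on facet $(0,a)$ and from end 0 elsewhere.
- Facet $(0,a)$ has a latch at end $a$.
- Both facets of bit 1 have a latch at end 0 and a pump at end 1.
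- Both facets of each bit $j\ge2$ have a pump at end 0, and a gated pump and a latch at end 1.

Each ruler has its own numbers $\alpha$, $\alpha'$ and $\beta$. Pumps and latches use $0.3<\alpha<\alpha'<0.4$. Scaffolds use $\alpha\in(0.2,0.3)$ and $\alpha'\in(0.7,0.8)$, except that $\alpha'\in(0.9,1)$ for bit 0. On each facet, every interval $(\alpha,\alpha')$ of order $\nu+1$ contains every such interval of order $\nu$.

The fence on $t$ has $Z$ posts in each of $(0.1,0.2)$, $(0.4,0.6)$ and $(0.8,0.9)$. The *stations* of $t$ are its bounds, its posts, and the positions given by all $\alpha$ and $\alpha'$. There are at most $n_t$ of them. Place them at least $\gamma=1/(100n_t)$ from one another and from $0.1,\dots,0.9$, on a grid with that spacing.

The stations of $w$ lie at $w^a=0,\tau,2\tau,\dots$ for each end $a$. In order, they are the bound, $3k+1$ posts, the numbers $\beta$ of the latches at end $a$, and $k+1$ further posts. There are $n_w$ in total.

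Set $\Lambda=10qp\,3^{p+1}/(\lambda\gamma)$. Then

$$G(0)\le\Lambda\lambda\gamma/5\ \text{ when all marks are at most }4qp,\qquad G(0)\le\varepsilon^{-2}\Lambda\lambda\gamma/5\ \text{ always.}\tag{2}$$

Table 2 completes the construction.

**Table 2** Weights

| Inequality | Weight |
|---|---|
| Piece $g_i$ | $3^i$ |
| Facet $(j,a)$, written as $h\ge0$ | $8^{L+1-j}$ |
| Bounds and fence of $t$, erasers without $w$ | $\varepsilon^{-4}$ |
| Bounds and fence of $w$, erasers with $w$ | $\varepsilon^{-7}$ |
| Roof | $\varepsilon^{-9}$ |

The first lemma limits the effect of $k$ exchanges.

**Lemma 1** *Let $v$ be a nondegenerate vertex, and let $v'$ be reached from it by at most $k$ exchanges.*

(i) *For each clock, the number of posts strictly above its value grows by at most $k$. The same holds for the posts strictly below.*

(ii) *If a family is up at $v$ and $h/S\le2q(\ell-1)$ there, then $h/S$ grows by at most $2q$.*

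*Proof* Among any $k+1$ pieces that are active at $v$, one is active at $v'$.

Assume $\pi_i\le t$ at $v$, with $i>k$. The posts $\pi_{i-k},\dots,\pi_i$ belong to different functions. Each of these functions has a piece that is active at $v$ and is active only at or above its post. Hence $t\ge\pi_{i-k}$ at $v'$. The other cases of (i) are symmetric.

For (ii), take in each ruler the smallest mark $\mu_i\ge h$. It exists and satisfies $\mu_i/S\le h/S+2q$, and $g_i$ is active at $v$. One of these $q>k$ pieces is active at $v'$. There, $g_i\ge g_{i-1}$ gives $h/S\le\mu_i/S$, and $\mu_i/S$ is a constant. □

### 3.3 Regular vertices

Fix a round. Bit $j$ is *home* if its height above $(j,s_j)$ is at most $\varepsilon^{-3}$. It is *latched* if it is matched and that facet has a latch at end $e$. A point is *regular* if one of the following holds:

(A) $\bar t<0.2$ and every bit is home.

(B) $\bar w\ge W-(3k+1)\tau$ and every bit is home, except possibly bit $j^*$ when $\bar t>0.4$ and bit 0 when $\bar t>0.8$.

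A *pin* of a bit is a tight facet, a mark at which both adjacent pieces $g_i$ are active, or, for bit 0, a tie in the roof. A pin of $t$ is a bound, a post, a tie between two active erasers, or a tie between $G$ and an active eraser that involves only $t$. A pin of $w$ is a bound, a post, or a tie between $G$ and an active eraser that involves $w$.

**Lemma 2** *The following hold at every regular point.*

(i) *In case (A), only one family on $(j,s_j)$ can fail to be down. For a latched bit it is the latch at end $e$, which is up once $\bar w$ exceeds its numbers $\beta$. For any other bit it is a pump or gated pump at end $e$, and it is up.*

(ii) *In case (B), every ruler that is not down has its marks below $4qp$. Facet $(j,s_j)$ has a family of scale at most 4 that is up, unless $j=j^*$ and $\bar t>0.7$, or $j=0$ and $\bar t>0.9$.*

(iii) *In case (B) with $\bar t>0.8$, all rulers of bit $j^*$ and of facet $(0,1-e)$ are down. If $\bar t=1$, so are those of facet $(0,e)$.*

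(iv) *If the point is a vertex, then it is nondegenerate, and each clock and each bit has exactly one pin. Furthermore, $t$ is within $\lambda\gamma/4$ of a station and $w$ is within 1 of a station.*

*Proof* If bits $1,\dots,L$ are home, then $M_j=O(\varepsilon^2)$ for matched bits and $M_j\ge\frac12-\varepsilon^2$ for the others. This remains true when $e=0$ and bit $j^*$ is not home. Indeed, $M_{j^*}$ involves only home bits, and any other $M_j$ with $j\ge2$ contains the large term $u_{j-1,1}$ if $j<j^*$, or $u_{j^*-1,0}$ if $j>j^*$. In these situations, the gated pump of a matched bit and the latch of an unmatched bit are down, and the gated pump of an unmatched bit acts as a pump. In the remaining situation, $e=1$ and bit 1 is not home. Then $t^1>0.4$, so every pump, gated pump and latch at end 1 is down with one active piece, whatever the values $M_j$ are.

A latch at end $1-e$ is down, by its second eraser in case (A) and its third in case (B). Consider a matched latch at end $e$. In case (A), only its third eraser can be nonnegative, and by (2) it moves only when $\beta-1<\bar w\le\beta$. In case (B), its scale is $1+O(\varepsilon)$, its third eraser is negative, and its second eraser is negative until the first exceeds $G(0)$.

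By (2), every other movement of a ruler occurs within $\lambda\gamma/5$ of one of its stations on $t$. Two erasers are both active only in a gated pump or latch that is down, with $t$ within $O(\varepsilon)$ of its station $\alpha'$. Three erasers are never active together.

Statements (i)–(iii) now follow from the positions of the stations. The family in (ii) is the pump or latch at end $e$ when $\bar t\le0.3$. It is the scaffold of order 2 up to $\bar t=0.7$, or up to $0.9$ for bit 0. Afterwards, it is the pump or gated pump at end $1-e$.

On each facet, the rulers that are not down have distinct positive marks. In case (A), they form a single family or are all scaffolds. In case (B), their scales are different powers of two up to $O(\varepsilon)$, and each mark is an odd multiple of its scale. Every mark has $u_{j,a}=O(\varepsilon^3)$. Consequently, each bit has at most one pin. Each clock has at most one pin because its stations are separated. Every unit of excess is a pin, so the excess is at most $L+3$. A vertex attains this bound, which proves (iv). □

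## 4 Multiple pivots that match the classic pivot

A regular vertex has *level* 0, 1 or 3 if all bits are within height $4qp$ of the facets of $s$, $s'$ or $s''$, respectively. It has level 2 if bit 0 is pinned by the roof and the other bits are as in level 1. By (1),

$$z=\Omega V(s)+\bar t+\bar w+O(\varepsilon)\ \text{ at level 0},\qquad z=\Omega V(s')+\bar t+\bar w+O(\varepsilon)\ \text{ at level 1}.\tag{3}$$

A *crossing* is a vertex at which $t$ is pinned by a moving ruler with $G(h)>0$, while that ruler's bit is pinned by a mark of a different ruler. The next lemma identifies Dantzig's edge.

**Lemma 3** *Let $v$ be a regular vertex of level at most 2. At level 2, Dantzig's edge moves bit 0 toward facet $(0,1-e)$ and keeps the other pins. At levels 0 and 1 the following hold.*

(i) *If $\bar w<W$, Dantzig's edge releases the pin of $w$ and increases $\bar w$.*

(ii) *If $\bar w=W$ and $\bar t<1$, it increases $\bar t$ and fixes $w$. It also fixes all heights if $v$ is a crossing or if $t$ is not pinned by a moving ruler.*

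(iii) *If $\bar w=W$ and $\bar t=1$, it lifts the lowest ripe bit from its facet and keeps the other pins.*

*Proof* Releasing the only active piece of a function is never improving, so only pins matter.

At level 2, the stated edge gains $\Theta(\Omega/\Gamma)=\Theta(\varepsilon^{-1})$ per unit of slack and has price $\Theta(\varepsilon^{-10})$. The opposite roof edge is not improving, and all other prices are $O(\varepsilon^{-8})$.

At levels 0 and 1, one unit of height changes $z$ by $O(\varepsilon)$. If $w$ changes by one unit while the other pins are kept, then $t$ and the heights change by $O(\varepsilon)$.

In case (i), the pin of $w$ can be released in the direction of increasing $\bar w$. The released inequality has weight $\varepsilon^{-7}$ and its slack grows at rate $O(\varepsilon^{-2})$. Its price is therefore at least a positive constant times $\varepsilon^{-5}$. Every edge that keeps this pin has price $O(\varepsilon^{-4})$. This includes a third latch eraser that takes part in the pin of $t$, because its slack changes at rate $\varepsilon^{-3}$ in $t$.

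In case (ii), some edge that increases $\bar t$ has a price bounded below by a positive constant. For a moving ruler, all rates involved are constants. For any other pin of $t$, the weight is at least $\varepsilon^{-4}$ and the slack grows at rate $O(\varepsilon^{-3})$. Releasing the pin of a bit has price $O(\varepsilon)$ unless a moving ruler of that bit pins $t$. Hence Dantzig's edge increases $\bar t$, and only the claim about crossings remains.

At a crossing, the eraser ties with some $g_i$, $i\ge1$. Two edges increase $\bar t$. One keeps the height fixed, and the other keeps the tie. If the eraser decreases with $\bar t$, the first edge releases it at price $\varepsilon^{-4}/\Lambda$, while the second has price $O(1)$. If the eraser increases, the first edge releases $g_i$ at price $3^i/\Lambda$. Along the second, the height falls at rate $\Lambda/\sigma$, where $\sigma=3+\dots+3^i<3^{i+1}/2$. This releases a piece $g_{i'-1}$ of the other ruler, whose slack grows by $3^{i'}$ per unit of height. Its price is $(1+o(1))\sigma/(3\Lambda)<3^i/\Lambda$. Thus, the first edge is selected.

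In case (iii), neither clock can improve. By Lemma 2(iii), the lowest ripe bit $j$ lies on its facet. Releasing that facet has price $(1+o(1))\varepsilon\,8^{L+1}2^{-j}$. Facets of higher ripe bits have smaller prices, and leaving a mark has price at most $(1+o(1))\varepsilon4^L$. □

A regular vertex of level 0 is a *start* of the round if

- every height above $(j,s_j)$ is at most $30qT$,
- every latched bit has height 0 and is not ripe,
- $\bar w\le(3k+1)\tau$, and
- at most $k(k+4)$ posts of $t$ have a smaller value of $\bar t$.

**Lemma 4** *From a start, every sequence of $(k,\lambda)$-pivots reaches level 3 in fewer than $T$ pivots. The earlier vertices are nondegenerate and not optimal. The first vertex of level 3 is a start of the next round, if there is one.*

*Proof* The proof is an induction over the first $T$ pivots. Call any vertex reachable by one $(k,\lambda)$-pivot a *successor*. At each vertex, every successor is first shown to be regular. The end of Dantzig's edge is a successor, so Lemmas 2 and 3 then bound $\Delta$ from below. This bound forces every successor to make progress.

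*Phase 1: until $\bar w=W$.* The claim is that all vertices satisfy (A) and have level 0, and that each pivot reaches a later station of $w$. The phase then has at most $n_w$ pivots. By Lemma 1(i) and the choice of $Z$, every successor during these pivots has $\bar t<0.2$.

A bit that is not latched has a pump that is up. Its ratio $h/S$ starts at no more than $16qT$, because $S=2-o(1)$. By Lemma 1(ii), the ratio stays at most $18qT$, which is less than $2q(p-1)$.

For the latched bits, first assume that the successor has $\bar w\le n_w\tau$. These bits are not ripe and the objective does not decrease, so (1) bounds their heights by $O(\varepsilon^{-1})$. The successor is therefore regular. The marks of their latches exceed $\varepsilon^{-2}/2$, so by Lemma 2 their heights are 0.

Next assume that the successor has $\bar w>n_w\tau$. Because $k+1$ posts follow the numbers $\beta$, Lemma 1(i) shows that the latches are already up at the current vertex. Lemma 1(ii) keeps $h/S\le2qT$, so the successor is regular. Its $\bar w$ is near a station and hence equals $W-O(1)$. Thus $S=1+O(\varepsilon)$, and the level is 0.

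Each station admits only one value of $w$ among these vertices. For a station $\beta$, this holds because the height on the ruler's facet is either 0 or above all marks. By Lemma 3(i), Dantzig's edge ends at a later station, and (3) gives $\Delta\ge\tau-3$. Every successor gains at least $\lambda(\tau-3)\ge7$, so it also lies at a later station. At the end of the phase, the relevant scales equal 1 and all heights are at most $18qT$.

*Phase 2: regularity.* Call a pivot *heavy* if it changes the level. Any other pivot is a *repair* if it begins with $\bar w<W$, and *forward* if it begins with $\bar w=W$. The progress step below establishes three facts:

- There are at most three heavy pivots.
- There are at most $k+1$ repairs, and each increases $\bar w$.
- A forward pivot keeps $\bar w=W$ and increases $\bar t$.

Assume these facts for the pivots made so far. Before level 3, at most two heavy pivots have occurred, so at most $2k$ posts lie beyond $\bar w$. By Lemma 1(i), every successor has $\bar w\ge W-(3k+1)\tau$.

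Declare bit $j^*$ *free* once a vertex with $\bar t>0.7$ has been visited, and declare bit 0 free once a vertex with $\bar t>0.9$ has been visited. Only heavy pivots and repairs can decrease $\bar t$, and $k(k+5)<Z$. Hence every successor has $\bar t>0.4$ once bit $j^*$ is free, and $\bar t>0.8$ once bit 0 is free.

For a bit that is not free, Lemma 2(ii) provides a family of scale at most 4 that is up. By Lemma 1(ii), its height grows by at most $8q+o(1)$ per pivot and stays at most $27qT$. The hypothesis of Lemma 1(ii) continues to hold because $p\ge16T$. Therefore, every successor satisfies (B).

*Phase 2: progress.* By Lemma 2, each bit of a successor is within height $4qp$ of one of its facets, unless it is bit 0 and is pinned by the roof. Bit 0 is not ripe in $s$, so moving it to the roof or to its other facet without flipping bit $j^*$ loses order $\Omega$. Every successor therefore has a level. The levels are separated by order $\Omega$, so the level never decreases and at most three pivots are heavy.

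At level 2, Dantzig's edge ends on facet $(0,1-e)$ by Lemma 2(iii), and it gains at least $(\frac38-o(1))\Omega$. Two vertices of level 2 differ in $z$ by at most $(\lambda/4+o(1))\Omega$. Thus, the next pivot is heavy.

At level 0 or 1 with $\bar w=W$ and $\bar t=1$, Dantzig's edge carries a ripe bit to its other facet or to the roof. It gains order $\Omega$, so the next pivot is again heavy.

At level 0 or 1 with $\bar w<W$, the argument of Phase 1 shows that a repair reaches a later station of $w$. By (3), a forward pivot cannot leave $\bar w=W$. Hence repairs occur only directly after the pivot into level 1, which leaves at most $k$ posts beyond $\bar w$. There are at most $k+1$ of them.

Finally, assume $\bar w=W$ and $\bar t<1$. The scales of all rulers that are not down are now exact powers of two. The values at which a moving ruler can pin $t$ thus form a finite set independent of $\varepsilon$. Any other station admits one value, up to $O(\varepsilon)$. By Lemma 3(ii), Dantzig's edge reaches a later value. Consequently, $\Delta$ is bounded below by a positive constant, and by (3) every forward pivot reaches a later value.

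*Counting the pivots.* A run of forward pivots visits at most three vertices at one station. Only the station of a moving ruler needs proof. There, $G(h)$ equals the eraser and is strictly monotone along the run. The values $0$ and $G(0)$ can occur only first or last. Every other vertex is a crossing or lies at a mark of the moving ruler.

From a crossing, Dantzig's edge keeps the height fixed and so reaches another station. It gains at least $\gamma/2-o(1)$, and every successor gains at least $\lambda\gamma/2-o(1)$. The values of $t$ at the current station span at most $\lambda\gamma/5$. Hence the run leaves the station.

No pivot at this station joins two marks of the moving ruler. A ruler with two marks is not a scaffold of order $N$, so a scaffold of scale $2S$ or $4S$ on the same facet is up. The two marks are at least $2qS$ apart and lie below $4qp$. Strictly between them lie at least $q/4=k+1$ consecutive marks of that scaffold, which belong to different rulers. Each of those rulers would lose its active piece, and this requires more than $k$ exchanges.

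Thus, an interior mark of the moving ruler is followed at the station only by a crossing or by the last value, and the bound of three follows. There is one run at level 0 and at most one at level 1. The round has at most $n_w+(k+1)+3+6n_t<T$ pivots.

*The next start.* The latched bits of the next round are $0$ and $j^*$, and neither is ripe in $s''$. Both have height 0 by Lemma 2(iii). The other heights are at most $27qT$, and (B) gives $w^{1-e}\le(3k+1)\tau$. When bit 0 became free, no post lay beyond $\bar t$. At most $k+4$ later pivots decreased $\bar t$, so at most $k(k+4)$ posts lie beyond it now. These are the conditions for a start. □

**Theorem 1** *Let $k\ge1$ and $L\ge2$ be integers, and let $\lambda\in(0,1]$ be rational. There is a nondegenerate LP with $b\ge0$ and an optimal solution on which every sequence of $(k,\lambda)$-pivots from the slack basis to an optimal basis has at least*

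$$2^L-1=2^{\Omega(n/(k\log n))}$$

*pivots. The LP has $kL\le n=O(kL\log(kL))$ variables and $r=O(n^3)$ constraints, independently of $\lambda$. Its encoding length is polynomial in $n$ and the encoding length of $\lambda$.*

*Proof* The vertex with state $(1,0,\dots,0)$, $t=1$ and $w=W$ is a start of the first round, in which only bit 0 is latched. Take it as the slack basis. The objective is bounded because $K$ is. For small $\varepsilon$, Lemma 4 forces every sequence through all $2^L-1$ rounds.

The minimality of $N$ gives $N=O(\log(kL))$ and $p=O(kL(k+\log L))$. There are $\Theta(kLN)$ functions with $O(kLp)$ pieces in total. This gives the stated $n$ and $r$.

The data are Laurent polynomials in $\varepsilon$ of bounded degree, with coefficients of polynomial encoding length. By Cramer's rule, feasibility, degeneracy, Dantzig's choice and the admissibility of a pivot are decided by the signs of polynomials in $\varepsilon$ of polynomial degree and coefficient length. By Cauchy's root bound, these signs are constant on $(0,2^{-P}]$ for a polynomially bounded $P$. Take $\varepsilon=2^{-P}$.

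The LP may still be degenerate away from the visited bases. To remove this, perform the construction with $\lambda/2$ and add $(\eta,\eta^2,\dots,\eta^r)$ to $b$ for a small $\eta>0$. The perturbed LP is nondegenerate, its feasible bases are feasible in the original LP, and reduced costs are unchanged. At a basis that is nondegenerate and not optimal in the original LP, $\Delta$ is positive and continuous in $\eta$. Hence a $(k,\lambda)$-pivot from that basis in the perturbed LP is a $(k,\lambda/2)$-pivot in the original LP. The lower bound follows by induction along the sequence, and the same root bound gives an $\eta$ of polynomial encoding length. □

**Corollary 1** *Any method that optimizes, at each iteration, over Dantzig's variable and at most $k-1$ other nonbasic variables needs $2^{\Omega(n/(k\log n))}$ iterations on the LPs of Theorem 1, however the other variables are chosen. In particular, DPSM and the methods of Yang (2020) and Yang and Vitor (2021) need $2^{\Omega(n/\log n)}$ iterations in the worst case.* □

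## 5 Double pivots without the guarantee

Fix $2\le k\le n$ and a nondegenerate LP with $r\ge1$ that has an optimal solution. A *$k$-fold pivot* selects any $k$ improving variables, or all of them if there are fewer. It then moves to an optimal basis of the subproblem on the basic and selected variables. Ties among optimal bases may be resolved by any fixed rule. For $k=2$, this is an iteration of DPSM with a free choice of the entering pair. Every such pivot strictly increases $z$.

Identify a feasible basis with its set $v$ of $n$ nonbasic indices. For $F\subseteq v$, an *$F$-move* is a $k$-fold pivot to some $v'\supseteq F$. The basis $v$ is *$F$-stuck* if it has no $F$-move. A basis can be stuck far below the optimum of the face $x_F=0$, and this is the obstacle to the argument of Kalai (1992). However, it happens at few objective values.

**Lemma 5** *For each $F$, the $F$-stuck bases have at most $m^k$ different objective values.*

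*Proof* Assume $v$ is $F$-stuck, and let $J$ be its set of improving indices outside $F$. Then $|J|<k$, since any $k$ of them would give an $F$-move. The basis $v$ maximizes $z$ subject to $x_{F\cup J}=0$. Thus, $J$ determines $z(v)$. □

Let $U$ be a set of indices and $I$ an open interval. A basis is *finished* for $(F,U,I)$ if it is $F$-stuck, has value at least $\sup I$, or is not contained in $F\cup U$. Let $C(F,U,I)$ be the least number such that every $v\supseteq F$ with $z(v)\in I$ can reach a finished basis within that many $F$-moves. Let $R(d,u)$ be the maximum of $C(F,U,I)$ over $|F|\ge n-d$, $|U|\le u$ and all $I$.

The next proof grows a neighborhood until it meets many facets, as in Kalai and Kleitman (1992). It then cuts the objective range at the stuck values and averages over the facets.

**Lemma 6** *If $0<\theta<1$, $u\ge1$, $d\le n$ and $H=1+nm^{k+1}$, then*

$$R(d,u)\le H\sum_{i=0}^{d-1}\theta^{-i}\big(R(d-i,\lfloor\theta u\rfloor)+1\big).$$

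*Proof* Fix $U$ with $|U|\le u$. Let $\Phi(d,\ell)$ be the maximum of $\sum_IC(F,U,I)$ over $|F|\ge n-d$ and over collections of at most $\ell$ disjoint open intervals. Then $\Phi(0,\ell)=0$.

Take such an $F$ and such a collection, and put $g=R(d,\lfloor\theta u\rfloor)$. Cut the intervals at the values of all $(F\cup\{j\})$-stuck bases, for all $j\notin F$. By Lemma 5, there are at most $m^{k+1}$ cuts. An unfinished basis at a cut value leaves that value in one move. Hence the original sum is at most $m^{k+1}$ plus the sum over the resulting open intervals.

Let $I$ be one of these intervals. Assume $C(F,U,I)>g$, and let $v$ attain this number. No basis within $g$ $F$-moves of $v$ is finished. Let $U'\subseteq U$ consist of the indices outside $F$ that occur in those bases. None of them is finished for $(F,U',I)$ either, so the definition of $g$ gives $|U'|>\theta u$.

For any $j\in U'$, at most $g$ moves lead from $v$ to a basis that contains $F\cup\{j\}$ and has its value in $I$. No such basis is $(F\cup\{j\})$-stuck. Finishing for $(F\cup\{j\},U,I)$ therefore also finishes for $(F,U,I)$. Averaging over $j\in U'$ gives

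$$C(F,U,I)\le g+\frac1{\theta u}\sum_{j\in U\setminus F}C(F\cup\{j\},U,I).$$

This is also true when $C(F,U,I)\le g$. Summing over the intervals yields

$$\Phi(d,\ell)\le(\ell+m^{k+1})(g+1)+\theta^{-1}\Phi(d-1,\ell+m^{k+1}).$$

Starting from $\ell=1$, the second argument never exceeds $H$, and iteration proves the claim. □

**Theorem 2** *Let $2\le k\le n$. From any feasible basis of a nondegenerate LP that has an optimal solution, some sequence of at most $(n+r)^{6\sqrt{kn}}$ $k$-fold pivots reaches an optimal basis. In particular, $(n+r)^{9\sqrt n}$ double pivots suffice.*

*Proof* Let $\theta=m^{-\sqrt{k/n}}$ and $E(u)=\max_{0\le d\le n}\theta^d(R(d,u)+1)$. When $U$ is empty, every basis containing $F$ is finished, so $E(0)=1$. Lemma 6 gives

$$E(u)\le(nH+1)E(\lfloor\theta u\rfloor)\le m^{k+3}E(\lfloor\theta u\rfloor).$$

Starting from $u=m$, the argument reaches 0 after at most $\lfloor\sqrt{n/k}\rfloor+1\le2\sqrt{n/k}$ applications. Consequently,

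$$R(n,m)\le\theta^{-n}m^{2(k+3)\sqrt{n/k}}\le m^{6\sqrt{kn}}.$$

When $F=\emptyset$, $U$ contains all indices and $I=\mathbb R$, the finished bases are exactly the optimal bases. □

## 6 Conclusions and future research

This paper measures the cost of promising that each multiple pivot keeps up with a classic pivot. On the LPs of Theorem 1 with $k=2$, every method that keeps a fraction $\lambda$ of this promise takes $2^{\Omega(n/\log n)}$ iterations. By Theorem 2, the same LPs can be solved with $2^{O(\sqrt n\log n)}$ double pivots. A double pivot rule with a polynomial worst case must therefore sometimes accept less than $2^{-n}$ times the improvement that Dantzig's pivot offers. The instances are very badly scaled, so this does not conflict with the savings that Vitor and Easton observed on benchmark problems.

Several questions remain. Theorem 1 measures progress against Dantzig's pivot, and hence also covers guarantees relative to the greatest improvement pivot. It does not cover guarantees relative to steepest edge. Theorem 2 supplies no efficient way to select the entering variables, and its bound may be far from tight. Can it be made quasi-polynomial, or is there an LP on which every sequence of double pivots is longer than that?
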